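\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemm}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\bigskip\noindent\textbf{#1\, }}{\ \rule{0.5em}{0.5em}\par\bigskip}

\newcommand{\mbR}{{\mathbb{R}}}
\newcommand{\mcL}{{\mathcal{L}}}
\newcommand{\mcN}{{\mathcal{N}}}
\newcommand{\mcR}{{\mathcal{R}}}
\newcommand{\mcW}{{\mathcal{W}}}
\newcommand{\Esp}{{\mathrm{E}}}
\newcommand{\Prob}{{\mathrm{P}}}
\newcommand{\diag}{{\mathrm{diag}}}
\newcommand{\what}{\widehat}
\newcommand{\wtilde}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A short proof of efficiency for a signal-plus-noise model observed in discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: This paper concerns a deterministic signal in Gaussian noise, sampled at possibly irregular instants, with unknown parameters in both the signal and the noise variance. Dehay, El Waled and Monsan proved that the maximum likelihood estimator is consistent, uniformly asymptotically normal and locally asymptotically minimax. We give a direct and elementary proof of their theorem. A single weighted inequality controls the log-likelihood on the whole parameter set, and yields both the moments and the limit law of the estimator. No large deviation inequality, chaining or functional limit theorem is needed, and only first derivatives are used. The same inequality covers Bayesian estimators with a bounded prior density.

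\section{Introduction}

Let the process $\{X_t\}$ be the sum of an integrated signal and of a Gaussian noise,
\begin{equation}\label{model}
dX_t=f(\alpha,t)\,dt+\sigma(\beta,t)\,d\mathrm{W}_t,\qquad t\geq0.
\end{equation}
The unknown parameter $\theta=(\alpha,\beta)$ ranges over $\Theta=A\times B$, where $A\subset\mbR^p$ and $B\subset\mbR^q$ are bounded, open and convex, and $d:=p+q\geq1$. The initial value $X_0$ has a law free of $\theta$ and is independent of the Wiener process $\{\mathrm{W}_t\}$.

Estimation of the signal from a continuous record is treated in the books of Ibragimov and Has'minskii (1981) and Kutoyants (1984). For $n$ observations spread over $[0,T_n]$, Dehay, El Waled and Monsan (2019, Theorem~1) showed that the maximum likelihood estimator is efficient, with rate $\sqrt{T_n}$ for $\alpha$ and $\sqrt n$ for $\beta$. Theirs is the only proof that we know. It establishes local asymptotic normality (LAN), a moment bound for the increments of a root of the likelihood ratio, and the decay of the Hellinger affinity, each with the help of a Laplace transform. It then calls on Theorem~III.1.1 of Ibragimov and Has'minskii (1981), which rests in turn on a large deviation inequality and on weak convergence of the likelihood ratio in a function space.

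Other general methods also separate a local analysis from a tail estimate. Yoshida (2011, 2021) goes through a polynomial large deviation inequality; the simplified version asks for two derivatives and treats different rates one after the other. Spokoiny (2012) works with the gradient of the centered log-likelihood, as we do, and uses exponential moments and chaining, first in a local zone and then outside it. For i.i.d.\ data and a scalar parameter, Barnes and Dytso (2026) obtain convergence of moments from exponential consistency and a second derivative.

Our purpose is to prove the theorem of Dehay, El Waled and Monsan in full from one estimate. In the local parameter $w$, the mean of the log-likelihood ratio is at most $-c|w|^2$. We show that the centered part is linear in $w$ up to an error $\eps_n(1+|w|)^{3/2}$, \emph{for all $w$ simultaneously}, where $\eps_n\to0$ in every $L^r$. Since $3/2<2$, the normalized estimator has bounded moments. Since $\eps_n\to0$, it is asymptotically normal. No preliminary proof of consistency is needed, and the two rates are handled together.

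The ingredients are classical. Weighted remainders, and the comparison of the estimator with the maximizer of a quadratic form, appear in Pollard (1985); see also Kim and Pollard (1990). Sobolev inequalities are a usual way to bound likelihood fields (Yoshida 2011, 2021), and Lemma~\ref{lemm:morrey} is a weighted form of Morrey's inequality, proved by the usual averaging (Evans 2010, Section~5.6.2). The simplification comes from applying this inequality once, on the entire local parameter set and with an integrable weight, so that $\eps_n\to0$ follows from dominated convergence.

\bigskip
Section~\ref{sect:framework} lists the assumptions and Section~\ref{sect:LAN} proves the estimate. The main theorem is deduced in Section~\ref{sect:mle}. As complements, Section~\ref{sect:Bayes} treats the Bayesian estimator for a bounded prior density, and Section~\ref{sect:linear} shows on a linear model that boundedness cannot be omitted. Two elementary inequalities are proved in the Appendix.

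\section{Framework}\label{sect:framework}

The process~(\ref{model}) is sampled at $0=t_0<\cdots<t_n=T_n$. Put $\tau_i:=t_i-t_{i-1}$. Throughout, $T_n\to\infty$ and $h_n:=\max_i\tau_i$ stays bounded. The increments $Y_i:=X_{t_i}-X_{t_{i-1}}$ are independent and Gaussian, with means and variances
$$F_i(\alpha):=\int_{t_{i-1}}^{t_i}f(\alpha,t)\,dt,\qquad G_i^2(\beta):=\int_{t_{i-1}}^{t_i}\sigma^2(\beta,t)\,dt.$$
Up to an additive constant, the log-likelihood is therefore
\begin{equation}\label{eq:loglik}
\Lambda_n(\theta)=-\frac12\sum_{i=1}^n\left(\ln G_i^2(\beta)+\frac{(Y_i-F_i(\alpha))^2}{G_i^2(\beta)}\right).
\end{equation}
Vectors are rows, $^*$ denotes transposition, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_r$ is the $L^r$ norm of a random vector. Gradients are taken with respect to the parameter. If $p=0$ or $q=0$, everything that refers to the missing component is to be deleted.

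\bigskip
\textbf{Assumption A1}\quad
Both $f$ and $\sigma$ are measurable, and $f(\cdot,t)$ and $\sigma^2(\cdot,t)$ are differentiable for each $t$. The families $\{\nabla f(\cdot,t)\}_{t\geq0}$ and $\{\nabla\sigma^2(\cdot,t)\}_{t\geq0}$ are uniformly equicontinuous on $A$ and on $B$ respectively.

\bigskip
\textbf{Assumption A2}\quad
Each $f(\alpha,\cdot)$ is locally integrable, and the functions $\sigma^2$, $1/\sigma^2$, $\nabla f$ and $\nabla\sigma^2$ are bounded.

\bigskip
\textbf{Assumption A3}\quad
Uniformly on $\Theta$,
$$\frac1{T_n}\sum_{i=1}^n\frac{\nabla F_i(\alpha)^*\,\nabla F_i(\alpha)}{G_i^2(\beta)}\to J_p^{(\theta)},\qquad
\frac1{2n}\sum_{i=1}^n\big(\nabla\ln G_i^2(\beta)\big)^*\,\nabla\ln G_i^2(\beta)\to J_q^{(\theta)},$$
and the matrix $J^{(\theta)}:=\diag\big[J_p^{(\theta)},J_q^{(\theta)}\big]$ is positive definite for each $\theta\in\Theta$.

\bigskip
\textbf{Assumption A4}\quad
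To each $\nu>0$ correspond $\mu_\nu>0$ and $n_\nu$ such that, for $n\geq n_\nu$,
\begin{align*}
\sum_{i=1}^n\frac{(F_i(\alpha)-F_i(\alpha'))^2}{\tau_i}&\geq\mu_\nu T_n&&\mbox{whenever }|\alpha-\alpha'|\geq\nu,\\
\sum_{i=1}^n\frac{(G_i^2(\beta)-G_i^2(\beta'))^2}{\tau_i^2}&\geq\mu_\nu n&&\mbox{whenever }|\beta-\beta'|\geq\nu.
\end{align*}

\paragraph{Remarks}\quad

1) These are the assumptions of Dehay, El Waled and Monsan (2019), without their condition on the second derivative of $\sigma^2$. They state the two parts of A4 jointly. This is equivalent, because each part involves one component only and it suffices to consider small $\nu$.

2) As a uniform limit of continuous functions, $\theta\mapsto J^{(\theta)}$ is continuous.

3) By A2 and convexity, $F_i$ and $G_i^2$ are Lipschitz and $G_i^2$ is bounded away from $0$. Hence $\Lambda_n$ extends continuously to the compact set $\overline\Theta$.

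\section{LAN property of the model}\label{sect:LAN}

To obtain uniform results we let the true parameter move. Fix a sequence $\theta_n=(\alpha_n,\beta_n)\to\theta\in\Theta$, work under $\Prob_{\theta_n}$, and write $J$, $J_p$, $J_q$ for the information matrices at $\theta$. All statements are meant for $n$ large enough. The positive constants $c$ and $C$ may change from line to line and depend on the sequence, but not on $n$, $i$, $w$ or the observation. Let
$$D_n:=\diag\big[\sqrt{T_n}\,I_p,\sqrt n\,I_q\big],\qquad
\mcW_n:=\{w=(u,v)\in\mbR^p\times\mbR^q:\theta_n+wD_n^{-1}\in\Theta\}.$$
The set $\mcW_n$ is open and convex, and it eventually contains any given ball. As $\Theta$ is bounded and $T_n\leq nh_n$, its points satisfy
\begin{equation}\label{eq:size}
|u|\leq C\sqrt{T_n},\qquad |w|\leq C\sqrt n.
\end{equation}
The next result describes the log-likelihood ratio
$$\ell_n(w):=\Lambda_n(\theta_n+wD_n^{-1})-\Lambda_n(\theta_n)$$
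on the whole of $\mcW_n$, and so by continuity on its closure.

\begin{proposition}\label{prop}
Under A1--A4 we can write
$$\ell_n(w)=\Delta_nw^*-K_n(w)+R_n(w),\qquad w\in\mcW_n,$$
where
\begin{itemize}
\item[(i)] $\Delta_n$ converges in law to $\mcN_d(0,J)$ and is bounded in $L^r$ for every $r<\infty$;
\item[(ii)] $K_n$ is not random, $c_0|w|^2\leq K_n(w)\leq C|w|^2$ on $\mcW_n$ for some $c_0>0$, and $K_n(w)\to\frac12wJw^*$ uniformly on bounded sets;
\item[(iii)] $\displaystyle\eps_n:=\sup_{w\in\mcW_n}\frac{|R_n(w)|}{(1+|w|)^{3/2}}$ tends to $0$ in $L^r$ for every $r<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
The variables $\zeta_i:=(Y_i-F_i(\alpha_n))/G_i(\beta_n)$ are independent with law $\mcN(0,1)$. With $\alpha':=\alpha_n+u/\sqrt{T_n}$ and $\beta':=\beta_n+v/\sqrt n$, put
$$m_i=m_i(u):=\frac{F_i(\alpha')-F_i(\alpha_n)}{G_i(\beta_n)},\qquad
\rho_i=\rho_i(v):=\frac{G_i^2(\beta_n)}{G_i^2(\beta')}.$$
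By~(\ref{eq:loglik}), $2\ell_n=\sum_i\big(\ln\rho_i+\zeta_i^2-\rho_i(\zeta_i-m_i)^2\big)$. Thus $\ell_n=M_n-K_n$ with
$$M_n:=\sum_{i=1}^n\Big(\rho_im_i\zeta_i+\frac{1-\rho_i}2(\zeta_i^2-1)\Big),\qquad
K_n:=\frac12\sum_{i=1}^n\big(\rho_im_i^2+\rho_i-1-\ln\rho_i\big).$$
We take $\Delta_n:=\nabla M_n(0)$ and $R_n(w):=M_n(w)-\Delta_nw^*$.

By A1 and A2, the time averages $\nabla F_i/\tau_i$, $G_i^2/\tau_i$ and $\nabla G_i^2/\tau_i$ are bounded and uniformly equicontinuous, and $G_i^2/\tau_i\geq c$. Moreover
$$\nabla m_i(u)=\frac{\nabla F_i(\alpha')}{\sqrt{T_n}\,G_i(\beta_n)},\qquad
\nabla\rho_i(v)=-\frac{G_i^2(\beta_n)\,\nabla G_i^2(\beta')}{\sqrt n\,G_i^4(\beta')}.$$
So there is a bounded nondecreasing function $\omega\geq0$, with $\omega(0+)=0$, such that
\begin{equation}\label{eq:grad}
\begin{aligned}
|\nabla m_i(u)|&\leq C\sqrt{\frac{\tau_i}{T_n}},&\qquad
|\nabla m_i(u)-\nabla m_i(0)|&\leq\sqrt{\frac{\tau_i}{T_n}}\;\omega\Big(\frac{|u|}{\sqrt{T_n}}\Big),\\
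|\nabla\rho_i(v)|&\leq\frac C{\sqrt n},&\qquad
|\nabla\rho_i(v)-\nabla\rho_i(0)|&\leq\frac1{\sqrt n}\;\omega\Big(\frac{|v|}{\sqrt n}\Big).
\end{aligned}
\end{equation}
Since $m_i(0)=0$, $\rho_i(0)=1$ and $\sum_i\tau_i=T_n$, we also have
\begin{equation}\label{eq:values}
\sum_{i=1}^nm_i^2\leq C|u|^2,\qquad|\rho_i-1|\leq\frac{C|v|}{\sqrt n},\qquad c\leq\rho_i\leq C.
\end{equation}

\bigskip
(i) The vector
$$\Delta_n=\sum_{i=1}^n\Big(\nabla m_i(0)\,\zeta_i\,,\,-\tfrac12\nabla\rho_i(0)\,(\zeta_i^2-1)\Big)$$
is a sum of independent centered terms. As $\zeta_i$ and $\zeta_i^2-1$ are uncorrelated, its covariance matrix is block diagonal. The blocks are the two expressions of A3 at $\theta_n$, so this matrix tends to $J$. By~(\ref{eq:grad}), the fourth moments of the terms add up to at most $C(h_n/T_n+1/n)\to0$. Lyapunov's central limit theorem gives the limit law, and Lemma~\ref{lemm:moments} with~(\ref{eq:grad}) bounds the moments.

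\bigskip
(ii) Let $S_1(u):=\big(\sum_im_i^2\big)^{1/2}$ and $S_2(v):=\big(\frac12\sum_i(\rho_i-1)^2\big)^{1/2}$. Replace $m_i$ and $\rho_i-1$ by their linear parts at $0$. The triangle inequality in $\mbR^n$, (\ref{eq:grad}) and A3 give
\begin{align*}
\big|S_1(u)-|uJ_p^{1/2}|\big|&\leq\big(\omega(|u|/\sqrt{T_n})+o(1)\big)|u|,\\
\big|S_2(v)-|vJ_q^{1/2}|\big|&\leq\big(\omega(|v|/\sqrt n)+o(1)\big)|v|,
\end{align*}
where $o(1)$ does not depend on $w$. Hence $S_1^2+S_2^2$ is at most $C|w|^2$ and tends to $wJw^*$ uniformly on bounded sets.

Choose $\nu>0$ such that $\omega(\nu)$ is less than half the smallest eigenvalue of $J^{1/2}$. If $|u|\leq\nu\sqrt{T_n}$, the first inequality gives $S_1^2\geq c|u|^2$. Otherwise A4 and~(\ref{eq:size}) give $S_1^2\geq cT_n\geq c|u|^2$. In the same way $S_2^2\geq c|v|^2$, by the second inequality if $|v|\leq\nu\sqrt n$, and by A4 and~(\ref{eq:size}) otherwise.

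Finally, by Taylor's formula there are $\bar\rho_i$ between $1$ and $\rho_i$ such that
$$2K_n=\sum_{i=1}^n\rho_i\,m_i^2+\frac12\sum_{i=1}^n\bar\rho_i^{\,-2}(\rho_i-1)^2.$$
This is $S_1^2+S_2^2$ with weights $\rho_i$ and $\bar\rho_i^{\,-2}$ inserted. By~(\ref{eq:values}) the weights lie in $[c,C]$, and they tend to $1$ uniformly in $i$ and in bounded $w$. This proves~(ii).

\bigskip
(iii) We have $R_n(0)=0$ and
\begin{align*}
\nabla_uR_n&=\sum_{i=1}^n\big((\rho_i-1)\nabla m_i+\nabla m_i-\nabla m_i(0)\big)\zeta_i,\\
\nabla_vR_n&=\sum_{i=1}^n\Big(m_i\nabla\rho_i\,\zeta_i-\tfrac12\big(\nabla\rho_i-\nabla\rho_i(0)\big)(\zeta_i^2-1)\Big).
\end{align*}
Let $r\geq2d+2$ be an even integer. By Lemma~\ref{lemm:moments}, (\ref{eq:grad}) and~(\ref{eq:values}),
$$\|\nabla R_n(w)\|_r\leq C_r\left(\omega\Big(\frac{|u|}{\sqrt{T_n}}\Big)+\omega\Big(\frac{|v|}{\sqrt n}\Big)+\frac{|w|}{\sqrt n}\right).$$
The right-hand side tends to $0$ for fixed $w$, and by~(\ref{eq:size}) it is bounded uniformly in $n$ and $w\in\mcW_n$. Lemma~\ref{lemm:morrey}, Fubini's theorem and dominated convergence now give
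$$\Esp[\eps_n^r]\leq C_r\int_{\mcW_n}\frac{\|\nabla R_n(w)\|_r^r}{(1+|w|)^{d+1}}\,dw\longrightarrow0,$$
which is~(iii).
\end{proof}

We shall use two consequences. First, by (ii) and (iii), for every $b>0$
\begin{equation}\label{eq:lan}
\ell_n(w)=\Delta_nw^*-\tfrac12wJw^*+r_n(w),\qquad\sup_{|w|\leq b}|r_n(w)|\to0\mbox{ in probability}.
\end{equation}
Together with (i), this contains the LAN property. Second, for $|w|\geq1$ we have $\ell_n(w)\leq3(|\Delta_n|+\eps_n)|w|^{3/2}-c_0|w|^2$. Therefore, on $\overline{\mcW}_n$,
\begin{equation}\label{eq:tail}
\ell_n(w)\leq-\frac{c_0}2|w|^2\qquad\mbox{as soon as}\qquad|w|\geq N_n:=1+\frac{36}{c_0^2}\big(|\Delta_n|+\eps_n\big)^2,
\end{equation}
and the random radius $N_n$ is bounded in every $L^r$, $r<\infty$.

\section{Efficient estimation}

Let $\mcL$ be the class of Borel loss functions $L:\mbR^d\to[0,\infty)$ that are even, vanish and are continuous at $0$, are dominated by a polynomial, and have convex sublevel sets $\{L<s\}$, $s>0$. The local asymptotic minimax risk of a sequence of estimators $\{\bar\theta_n\}$ is
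$$\mcR_\theta(\{\bar\theta_n\}):=\lim_{\delta\to0}\liminf_{n\to\infty}\sup_{|\theta'-\theta|\leq\delta}\Esp_{\theta'}\big[L\big((\bar\theta_n-\theta')D_n\big)\big].$$
Let $\xi^{(\theta)}$ have law $\mcN_d\big(0,(J^{(\theta)})^{-1}\big)$. In a model that is LAN at $\theta$, the H\'ajek--Le Cam bound states that
\begin{equation}\label{eq:lower}
\mcR_\theta(\{\bar\theta_n\})\geq\Esp\big[L(\xi^{(\theta)})\big]
\end{equation}
for all estimators and all $L\in\mcL$ (H\'ajek 1972; Ibragimov and Has'minskii 1981, Theorem~II.12.1). An estimator that achieves equality is called locally asymptotically minimax at $\theta$. The bound serves only to justify this name: below we compute the risks directly.

\subsection{Maximum likelihood estimator}\label{sect:mle}

We denote by $\what\theta_n=(\what\alpha_n,\what\beta_n)$ any statistic that maximizes $\Lambda_n$ on $\overline\Theta$. This includes every maximizer on $\Theta$, when there is one.

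\begin{theorem}[Dehay, El Waled and Monsan]\label{theor:mle}
Under A1--A4, the estimator $\what\theta_n$ is consistent. Under $\Prob_\theta$, uniformly for $\theta$ in any compact subset of $\Theta$,
$$\Big(\sqrt{T_n}(\what\alpha_n-\alpha),\sqrt n(\what\beta_n-\beta)\Big)\longrightarrow\mcN_d\big(0,(J^{(\theta)})^{-1}\big)$$
in law and with all moments. For every $\theta\in\Theta$ and every $L\in\mcL$, the sequence $\{\what\theta_n\}$ achieves equality in~(\ref{eq:lower}).
\end{theorem}

\begin{proof}
Let $\theta_n\to\theta\in\Theta$ and $\what w_n:=(\what\theta_n-\theta_n)D_n$. Since $\ell_n(\what w_n)\geq\ell_n(0)=0$, relation~(\ref{eq:tail}) forces $|\what w_n|\leq N_n$. So $\what w_n$ is bounded in every $L^r$, and consistency follows because $D_n^{-1}\to0$.

The vector $z_n:=\Delta_nJ^{-1}$ is bounded in probability, so it lies in $\mcW_n$ with probability tending to $1$. On that event, completing the square in~(\ref{eq:lan}) gives
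$$0\leq\ell_n(\what w_n)-\ell_n(z_n)=-\tfrac12\big|(\what w_n-z_n)J^{1/2}\big|^2+r_n(\what w_n)-r_n(z_n).$$
The last two terms tend to $0$ in probability. We have thus shown that
\begin{equation}\label{eq:two}
|\what w_n|\leq CN_n\qquad\mbox{and}\qquad\what w_n-\Delta_nJ^{-1}\to0\mbox{ in probability}.
\end{equation}

The rest uses only~(\ref{eq:two}). By (i), $\what w_n$ converges in law to $\xi^{(\theta)}$. Let $g$ be a Borel function of polynomial growth which is continuous almost everywhere. Then $g(\what w_n)$ converges in law to $g(\xi^{(\theta)})$ and is uniformly integrable, so
$$\Esp_{\theta_n}\big[g\big((\what\theta_n-\theta_n)D_n\big)\big]\longrightarrow\Esp\big[g(\xi^{(\theta)})\big].$$
The limit is continuous in $\theta$, by dominated convergence of the Gaussian densities. As the sequence $\theta_n\to\theta$ is arbitrary, extraction of convergent subsequences shows that
\begin{equation}\label{eq:unif}
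\Esp_\theta\big[g\big((\what\theta_n-\theta)D_n\big)\big]\longrightarrow\Esp\big[g(\xi^{(\theta)})\big]\quad\mbox{uniformly on compact subsets of }\Theta.
\end{equation}
This gives the uniform convergence of the laws and of the moments.

A discontinuity point of a loss $L\in\mcL$ lies on the boundary of $\{L<s\}$ for some rational $s>0$, and the boundary of a convex set has Lebesgue measure zero. So we may take $g=L$ in~(\ref{eq:unif}), and
$$\mcR_\theta(\{\what\theta_n\})=\lim_{\delta\to0}\sup_{|\theta'-\theta|\leq\delta}\Esp\big[L(\xi^{(\theta')})\big]=\Esp\big[L(\xi^{(\theta)})\big],$$
as required.
\end{proof}

\subsection{Bayesian estimator}\label{sect:Bayes}

Given $a>0$ and a prior density $\pi$ on $\Theta$, a Bayesian estimator $\wtilde\theta_n$ is a statistic that minimizes on $\overline\Theta$ the function
$$\bar\theta\mapsto\int_\Theta\big|(\bar\theta-\theta')D_n\big|^a\,e^{\Lambda_n(\theta')}\pi(\theta')\,d\theta'.$$
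The next result is Theorem~2 of Dehay, El Waled and Monsan (2019), with the added requirement that $\pi$ be bounded; see Section~\ref{sect:linear} for the reason.

\begin{theorem}\label{theor:Bayes}
Assume A1--A4, and let $\pi$ be continuous, positive and bounded on $\Theta$. Then all the conclusions of Theorem~\ref{theor:mle} hold for $\wtilde\theta_n$.
\end{theorem}

\begin{proof}
It suffices to prove~(\ref{eq:two}) for $\wtilde w_n:=(\wtilde\theta_n-\theta_n)D_n$. Put $Z_n(w):=e^{\ell_n(w)}\pi(\theta_n+wD_n^{-1})$ on $\mcW_n$, and $Z_n:=0$ elsewhere. Then $\wtilde w_n$ minimizes on $\overline{\mcW}_n$ the function
$$\psi_n(z):=\int|z-w|^aZ_n(w)\,dw\Big/\int Z_n(w)\,dw.$$
On the unit ball $\ell_n\geq-CN_n$ and the prior factor is at least $c$, so $\int Z_n\geq e^{-CN_n}$. By~(\ref{eq:tail}), for a large enough constant $C_1$ we get $Z_n(w)/\int Z_n\leq Ce^{-c_0|w|^2/4}$ whenever $|w|\geq C_1N_n$. Hence $\psi_n(0)\leq CN_n^a$, and
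$$|\wtilde w_n|^a\leq2^a\big(\psi_n(\wtilde w_n)+\psi_n(0)\big)\leq2^{a+1}\psi_n(0)\leq CN_n^a.$$
This is the first half of~(\ref{eq:two}).

Now let $b,\eta>0$. We claim that, for some $k$, the conditions $n\geq k$, $|\Delta_n|\leq b$ and $\eps_n\leq1/k$ imply $|\wtilde w_n-\Delta_nJ^{-1}|\leq\eta$. By (i) and (iii), this gives the second half. If the claim fails, the bound just proved allows us to choose indices $n\to\infty$, and one outcome for each, along which $\eps_n\to0$, $\Delta_nJ^{-1}\to z$ and $\wtilde w_n\to z+y$ with $y\neq0$. Along this sequence Proposition~\ref{prop} gives
$$Z_n(w)\leq Ce^{-c_0|w|^2/2},\qquad Z_n(w)\to\pi(\theta)\exp\big(zJw^*-\tfrac12wJw^*\big).$$
The limit is proportional to the density of $z+\xi$, where $\xi:=\xi^{(\theta)}$. Dominated convergence in $\psi_n(\wtilde w_n)\leq\psi_n(z)$ yields $\Esp|\xi-y|^a\leq\Esp|\xi|^a$.

On the other hand, the inequality of Anderson (1955) for a centered Gaussian vector states that $\Prob(|\xi-y|>s)\geq\Prob(|\xi|>s)$ for all $s>0$. It is strict for small $s$, because the density of $\xi$ is smaller at $y$ than at $0$. Integrating against $as^{a-1}ds$ gives $\Esp|\xi-y|^a>\Esp|\xi|^a$, a contradiction.
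\end{proof}

\section{A linear parameter model}\label{sect:linear}

Since $\Theta$ is open, a continuous prior density may be unbounded, and Theorem~\ref{theor:Bayes} can then fail. Take
$$dX_t=\alpha\,dt+\sqrt\beta\,d\mathrm{W}_t,\qquad\Theta=(0,2)\times(\tfrac12,\tfrac32),\qquad t_i=\frac{iT_n}n,\qquad T_n=\sqrt{\ln n}.$$
Assumptions A1--A4 hold with $J^{(\theta)}=\diag[1/\beta,1/(2\beta^2)]$. Let the true value be $(1,1)$, and let $\pi$ be proportional to $(\alpha+|\beta-1|)^{-3/2}$, which is continuous, positive and integrable on $\Theta$.

On the region $\alpha\geq1/2$ the prior is bounded, so by Proposition~\ref{prop} the contribution of this region to $\int Z_n$ is bounded in probability. The rectangle $0<\alpha<n^{-1/2}$, $|\beta-1|<n^{-1/2}$ has area $2\sqrt{T_n/n}$ in the variable $w$. On it $\pi\geq cn^{3/4}$ and $|w|^2\leq T_n+1$. With probability tending to $1$, Proposition~\ref{prop} gives $\ell_n\geq-CT_n$ throughout the rectangle, whose contribution is then at least $cn^{1/4}e^{-CT_n}\to\infty$.

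The posterior probability of $\{\alpha\geq1/2\}$ therefore tends to $0$ in probability. For $a=2$ the Bayesian estimator is the posterior mean, and it is not consistent.

\section{Appendix}

The first lemma is a standard form of the Marcinkiewicz--Zygmund inequality.

\begin{lemm}\label{lemm:moments}
Let $r\geq2$ be an even integer, and let $\eta_1,\dots,\eta_n\in L^r$ be independent centered random vectors in $\mbR^d$. Then $\big\|\sum_i\eta_i\big\|_r^2\leq C\sum_i\|\eta_i\|_r^2$, where $C$ depends only on $r$ and $d$.
\end{lemm}

\begin{proof}
We may assume $d=1$. Expand $\Esp\big[(\sum_i\eta_i)^r\big]$ and group the terms $\Esp[\eta_{i_1}\cdots\eta_{i_r}]$ according to the partition of $\{1,\dots,r\}$ defined by equal indices. A partition with a singleton contributes $0$. A partition with block sizes $k_1,\dots,k_l\geq2$ contributes at most $\prod_j\sum_i\|\eta_i\|_r^{k_j}\leq\big(\sum_i\|\eta_i\|_r^2\big)^{r/2}$.
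\end{proof}

In the second lemma the constant does not depend on the size or the shape of the domain. This is why the rates $\sqrt{T_n}$ and $\sqrt n$ need not be comparable.

\begin{lemm}\label{lemm:morrey}
Let $\mcW\subset\mbR^d$ be an open convex set containing the open unit ball $U$, and let $r\geq2d+2$. For every $g\in C^1(\mcW)$ and every $w\in\mcW$,
$$|g(w)-g(0)|\leq C(1+|w|)^{3/2}H,\qquad H:=\left(\int_{\mcW}\frac{|\nabla g(x)|^r}{(1+|x|)^{d+1}}\,dx\right)^{1/r},$$
where $C$ depends only on $r$ and $d$.
\end{lemm}

\begin{proof}
For $0<s\leq1$, the ball $U_s:=(1-s)w+sU$ has radius $s$ and lies in $\mcW$, and $1+|x|\leq2(1+|w|)$ on it. By H\"older's inequality, the mean of $|\nabla g|$ over $U_s$ is at most
$$Cs^{-d/r}(1+|w|)^{(d+1)/r}H\leq Cs^{-1/2}(1+|w|)^{1/2}H.$$
For $y\in U$ we have
$$|g(y)-g(w)|\leq(1+|w|)\int_0^1\big|\nabla g\big((1-s)w+sy\big)\big|\,ds.$$
Averaging over $y\in U$, we find that the mean $\bar g$ of $g$ on $U$ satisfies $|\bar g-g(w)|\leq C(1+|w|)^{3/2}H$. It remains to add this inequality to the same one at $w=0$.
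\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}}
\item Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.
\item Barnes, L.P. and Dytso, A. (2026). Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator. arXiv:2605.07107.
\item Dehay, D., El Waled, K. and Monsan, V. (2019). Parametric estimation for a signal-plus-noise model from discrete time observations. arXiv:1903.06447.
\item Evans, L.C. (2010). \emph{Partial Differential Equations}, 2nd ed. American Mathematical Society, Providence.
\item H\'ajek, J. (1972). Local asymptotic minimax and admissibility in estimation. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 175--194.
\item Ibragimov, I.A. and Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.
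\item Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18, 191--219.
\item Kutoyants, Yu.A. (1984). \emph{Parameter Estimation for Stochastic Processes}. Heldermann, Berlin.
\item Pollard, D. (1985). New ways to prove central limit theorems. \emph{Econometric Theory} 1, 295--313.
\item Spokoiny, V. (2012). Parametric estimation. Finite sample theory. \emph{Ann. Statist.} 40, 2877--2909.
\item Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} 63, 431--479.
\item Yoshida, N. (2021). Simplified quasi-likelihood analysis for a locally asymptotically quadratic random field. arXiv:2102.12460.
\end{list}

\end{document}
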